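# Towards Simple Regret Analysis of Conversational Bandits: One Supermartingale Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Conversational bandits learn a user's preferences both from recommended items and from questions about key terms. The algorithms `ConTS-EVOI` and `ConUCB-EVOI` of [1] perturb the key terms at random, and their stated regret bounds are $O(d\sqrt T\log T)$ and $O(\sqrt{dT\log T}+d)$ in dimension $d$ over $T$ rounds. The existing analysis combines variance bounds for Gaussian maxima, matrix concentration, self-normalized concentration, and the optimism theory of Thompson sampling. We give a short proof of both bounds that uses none of these. It has two ingredients: (1) a *capped distance*, which measures the evidence that one query supplies against a wrong parameter; and (2) a *compensated mixture*, a single scalar supermartingale that accumulates this evidence for all parameters at once. Beyond elementary facts, we use only Ville's inequality and the log-concavity of marginals. The proof holds for every key term selection rule and gives the slightly stronger bounds $O(d\sqrt{T\log T})$ and $O(\sqrt{dT\log T})$.

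## CCS Concepts

• **Theory of computation** → **Online learning theory**; • **Information systems** → **Recommender systems**.

## Keywords

Conversational Bandits, Smoothed Contexts, Regret Analysis, Method of Mixtures

## 1 Introduction

A recommender system that knows little about a new user can ask questions. *Conversational bandits* [2] model this by letting the learner query key terms, such as genres or topics, between recommendations. The main theoretical question is how much regret these queries save.

The authors of [1] propose to perturb the key term features and to select among them by a gradient-based *expected value of information* (EVOI). Their main result consists of two regret bounds, one for Thompson sampling (TS) and one for upper confidence bounds (UCB). Each saves a factor $\sqrt d$ over the usual bound without conversations.

Their proof has four stages. It bounds the covariance of the selected key term, deduces that the smallest eigenvalue of the Gram matrix grows after a burn-in period, builds a confidence ellipsoid, and runs a separate optimism argument for each algorithm.

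In this work, we observe that a wrong parameter accumulates excess squared loss with every query, and that one supermartingale tracks this excess directly. Hence every parameter with small ridge loss is close to the truth. Both algorithms act greedily for a perturbed ridge estimate, so their regret bounds follow.

Our contributions are as follows.

- **One concentration argument.** A single application of Ville's inequality controls the reward noise and the random design together. There is no eigenvalue estimate, covering argument, or burn-in period.
- **One regret argument.** The same inequality handles TS and UCB, without optimism and without any property of the EVOI score.
- **Full strength.** We prove Theorems 1 and 2 of [1] for the unchanged algorithms. We also save a factor $\sqrt{\log T}$ in the first and the additive $d$ in the second.

## 2 Related Work

Our proof draws on two lines of research.

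The first is *bandits with conversational or smoothed contexts*. Zhang et al. [2] introduce key term queries, and Wang et al. [3] pool both kinds of feedback in one ridge estimate. Kannan et al. [4] and Sivakumar et al. [5] analyze greedy learning under Gaussian perturbations. We take from [4] the bound on greedy regret by estimation error. Closest to [1], Liu et al. [6] obtain the same UCB rate for a greedy choice of smoothed key terms, through the same four stages. Zou et al. [7] treat generalized linear feedback with a confidence sequence and a separate matrix Chernoff bound. Ben Yahmed et al. [8] dispense with optimism on curved action sets, using eigenvalue growth and self-normalized concentration. Every proof we know of the rates in [1] controls the design and the noise separately.

The second is *mixture and PAC-Bayesian methods*. Integrating exponential supermartingales against a Gaussian is the method of mixtures, which underlies the confidence ellipsoid of Abbasi-Yadkori et al. [9]. Kirschner et al. [10] give a general account. Compensating an excess loss by its log-Laplace transform is an idea from Zhang [11], which Ziemann [12] uses to avoid lower-tail estimates in Gaussian autoregression. Our use of Jensen's inequality under a shifted Gaussian is a PAC-Bayesian change of measure. Oliveira [13] and Mourtada [14] apply that technique to sample covariance matrices, and [14] also passes from anti-concentration to a Laplace transform. The density bound in Lemma 1 is due to Hensley [15]. Bounding a selected candidate by the sum over all candidates is standard; see, for example, [16, Lemma A.2].

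These devices are not ours. Our contribution is to combine them, through a capped distance, into one estimate that replaces the staged analysis.

## 3 Background and Problem Formulation

We write $\|x\|$ for the Euclidean norm and $\|x\|_G=\sqrt{x^\top Gx}$.

### 3.1 Conversational Bandits

The unknown preference vector $\theta^*\in\mathbb R^d$ satisfies $\|\theta^*\|\le1$. Arms $a$ and key terms $k$ have unit feature vectors $x_a$ and $x_k$, and the set $\mathcal K$ of key terms is finite. In round $t$, the learner sees an arm set $\mathcal A_t$, which may depend on the past. It makes $\lfloor b(t)\rfloor-\lfloor b(t-1)\rfloor$ queries and then plays $a_t\in\mathcal A_t$. Its regret is
$$
\mathrm{Reg}(T)=\sum_{t=1}^T\mathrm{reg}_t,\qquad
\mathrm{reg}_t=\max_{a\in\mathcal A_t}(x_a-x_{a_t})^\top\theta^*.
$$

The theorems of [1] concern the schedule $b(t)=ct$ with $c\in(0,1)$; see Lemma 2 and Appendix B there. We allow any nondecreasing schedule with
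$$
ct\le b(t)\le c't\quad(t\ge0),\qquad 0<c\le1,\quad c'<\infty.
$$

### 3.2 Smoothed Key Term Contexts

At each query, every key term receives a fresh perturbation $\varepsilon_k$, independent of the past. Its coordinates are independent $\mathcal N(0,\sigma^2)$ variables conditioned to lie in $[-R,R]$. Let $v>0$ be the variance of one coordinate, which depends only on $\sigma$ and $R$. The learner queries one of the vectors $\widetilde x_k=x_k+\varepsilon_k$.

We call a selection rule *blind* if, given the past, the selected index is independent of the fresh perturbations. Our results hold for all rules, with better constants for blind ones.

### 3.3 Observations and Ridge Regression

List all observations of the first $T$ rounds, from arms and queries alike, in chronological order:
$$
y_i=z_i^\top\theta^*+\eta_i,\qquad 1\le i\le N:=T+\lfloor b(T)\rfloor.
$$
Let $\mathcal F_i$ be the history through observation $i$, and let $n_i$ count the queries among the first $i$ observations. The noise is conditionally 1-sub-Gaussian:
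$$
\mathbb E[e^{s\eta_i}\mid\mathcal F_{i-1},z_i]\le e^{s^2/2}\qquad(s\in\mathbb R).
$$
For $\lambda>0$, the ridge loss, Gram matrix, and ridge estimate are
$$
L_i(\theta)=\lambda\|\theta\|^2+\sum_{j\le i}(y_j-z_j^\top\theta)^2,\qquad
G_i=\lambda I+\sum_{j\le i}z_jz_j^\top,\qquad
\mu_i=G_i^{-1}\sum_{j\le i}y_jz_j.
$$
Since $\mu_i$ minimizes the quadratic $L_i$,
$$
L_i(\theta)-L_i(\theta^*)\le L_i(\theta)-L_i(\mu_i)=\|\theta-\mu_i\|_{G_i}^2. \tag{1}
$$

## 4 Key Techniques

### 4.1 Capped Distance

One round costs at most $2$ in regret, so we need not distinguish between large estimation errors.

**Definition 1** (Capped distance). Let $m=1$ if the selection rule is blind, and $m=|\mathcal K|$ otherwise. Set
$$
r=\max\{1,\,10m/\sqrt v\},\qquad \rho(w)=\min\{1,\,\|w\|/r\}.
$$

The function $\rho$ is even, subadditive, and nondecreasing in $\|w\|$. Lemma 1 shows that each query supplies $\rho(\theta-\theta^*)^2$ units of evidence against a parameter $\theta$. The scale $r$ does not depend on $d$, which is the source of the $\sqrt d$ saving.

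### 4.2 Compensated Mixture

We add this evidence to the exponent of the excess loss and integrate over all parameters:
$$
M_i(\theta)=\exp\Big(n_i\,\rho(\theta-\theta^*)^2-\tfrac14\big[L_i(\theta)-L_i(\theta^*)\big]\Big),\qquad
Z_i=\int_{\mathbb R^d}M_i(\theta)\,d\theta. \tag{2}
$$
The process $Z_i$ is a supermartingale, so it is unlikely ever to be large. A parameter far from $\theta^*$ with small loss would make it large. Lemma 2 makes this comparison precise.

## 5 Algorithm Reformulation

We recall the two algorithms of [1] and put them in a common form. Let $(U_t,\theta_t^{\rm prior})$ be the Gram matrix and ridge estimate before the queries of round $t$, and let $(V_t,\widehat\theta_t)$ be their values after those queries. Thus $U_t\preceq V_t$. Both algorithms use the nondecreasing parameter
$$
\beta_t=\sqrt{2\log\frac1\delta+d\log\Big(1+\frac{t+(1+\sqrt dR)\,b(t)}{\lambda d}\Big)}+\sqrt\lambda.
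$$

### 5.1 Key Term Selection

With $\mu$ the current ridge estimate and $\alpha>0$ a step size, each query selects a key term maximizing
$$
\max_{a\in\mathcal A_t}\;x_a^\top\Big(\theta_t^{\rm prior}+\alpha\,\widetilde x_k\widetilde x_k^\top(\mu-\theta_t^{\rm prior})\Big). \tag{3}
$$
Our proof does not use the form of this score.

### 5.2 Conversational LinTS with EVOI

Algorithm 1 of [1], `ConTS-EVOI`, plays
$$
a_t\in\arg\max_{a\in\mathcal A_t}\;x_a^\top(\widehat\theta_t+\xi_t), \tag{4}
$$
where $\xi_t=\beta_tW_t^{-1/2}g_t$ and $g_t\sim\mathcal N(0,I)$ is drawn afresh. The pseudocode in [1] has $W_t=U_t$, whereas its analysis uses $W_t=V_t$. We cover both, since in either case
$$
\|\xi_t\|_{U_t}\le\|\xi_t\|_{W_t}=\beta_t\|g_t\|. \tag{5}
$$

### 5.3 Conversational LinUCB with EVOI

Algorithm 2 of [1], `ConUCB-EVOI`, plays an arm maximizing $x_a^\top\widehat\theta_t+\beta_t\|x_a\|_{V_t^{-1}}$. By Cauchy–Schwarz, this index is the maximum of $x_a^\top(\widehat\theta_t+\xi)$ over $\|\xi\|_{V_t}\le\beta_t$. Let $\xi_t$ attain that maximum for the played arm. Then $(a_t,\xi_t)$ is a joint maximizer, so (4) holds again, with
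$$
\|\xi_t\|_{U_t}\le\|\xi_t\|_{V_t}\le\beta_t. \tag{6}
$$

## 6 Theoretical Analysis

Fix $T\ge2$ and $\delta\in(0,1)$, and define $\gamma>0$ by
$$
\gamma^2=1+\frac\lambda2+2\log\frac2\delta+d\log\Big(1+\frac{T+(1+\sqrt dR)^2\,b(T)}{\lambda d}\Big).
$$
As in [1], $O(\cdot)$ displays the dependence on $d$ and $T$, with all other parameters fixed. Since $(1+\sqrt dR)^2\le d(1+R)^2$, both $\beta_T$ and $\gamma$ are $O(\sqrt{d\log T})$.

The following theorems hold for rule (3) with any tie-breaking, and indeed for any key term selection rule. Appendix A proves the common lemmas, and Appendices B and C deduce the theorems.

**Theorem 1** (Regret of ConTS-EVOI). *With probability at least $1-\delta$,*
$$
\mathrm{Reg}(T)\le6r\sqrt{T/c}\,\Big(3\gamma+\beta_T\sqrt{2d+4\log(2/\delta)}\Big)=O\big(d\sqrt{T\log T}\big).
$$

**Theorem 2** (Regret of ConUCB-EVOI). *With probability at least $1-\delta$,*
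$$
\mathrm{Reg}(T)\le6r\sqrt{T/c}\,\big(3\gamma+\beta_T\big)=O\big(\sqrt{dT\log T}\big).
$$

**Table 1: Comparison of the two analyses.**

| | Analysis in [1] | This paper |
|---|---|---|
| One query | Variance of Gaussian maxima [5] | One-dimensional integral (Lemma 1) |
| Design | Matrix Chernoff [17] and burn-in | Lemma 2 |
| Noise | Self-normalized bound [9] | Lemma 2 |
| TS arm choice | Optimism lemma [18] and Azuma | Lemma 3 |
| UCB arm choice | Optimism | Lemma 3 |
| TS regret | $O(d\sqrt T\log T)$ | $O(d\sqrt{T\log T})$ |
| UCB regret | $O(\sqrt{dT\log T}+d)$ | $O(\sqrt{dT\log T})$ |

**Dependence on the number of key terms.** The theorems of [1] suppress $|\mathcal K|$, and their proofs carry a factor $\sqrt{\log|\mathcal K|}$. Under the schedule analyzed there, each round has at most one query. Hence $\mu=\theta_t^{\rm prior}$ in (3), and all key terms tie. If ties are broken by a fixed order, uniformly at random, or from the history, the rule is blind and our bounds do not depend on $|\mathcal K|$ at all.

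For rules that are not blind, our constant is linear in $|\mathcal K|$, and we do not claim $\sqrt{\log|\mathcal K|}$. The argument of [1] does not establish that factor in this generality either. It rests on Lemma 1 there, which asserts that the selected vector has second moment at least of order $1/\log|\mathcal K|$ in every direction. Suppose all $x_k$ are orthogonal to $e_1$ and ties go to the smallest $|e_1^\top\widetilde x_k|$. Each $|e_1^\top\varepsilon_k|$ has a decreasing density on $[0,R]$, so the selected vector $z$ satisfies
$$
\mathbb E(e_1^\top z)^2\le\int_0^R2s\,(1-s/R)^{|\mathcal K|}\,ds\le\frac{2R^2}{|\mathcal K|^2}.
$$
Rule (3) makes this same selection without ties when $e_1$ is the only arm and $\mu-\theta_t^{\rm prior}$ is a negative multiple of $e_1$.

## 7 Conclusion

We derived both regret bounds of [1], in slightly stronger form, from one scalar supermartingale. The proof also shows that the improved dependence on $d$ comes from perturbing the key terms and querying at a linear rate. It holds whichever rule chooses among them.

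## A Technical Lemmas for the Capped Distance and the Compensated Mixture

**Lemma 1.** *If observation $i$ is a query, then for every $w\in\mathbb R^d$,*
$$
\mathbb E\big[e^{-(w^\top z_i)^2/8}\mid\mathcal F_{i-1}\big]\le e^{-\rho(w)^2}.
$$

PROOF. Assume $w\ne0$ and put $u=w/\|w\|$. All expectations are conditional on $\mathcal F_{i-1}$.

The vector $\varepsilon_k$ has an even log-concave density. By Lemma 5, $u^\top\varepsilon_k$ has an even log-concave density $p$, which is therefore largest at $0$. It has variance $v$ and bounded support.

To bound $p(0)$, compare the probability densities $2p(y)$ and $q(y)=2p(0)e^{-2p(0)y}$ on $[0,\infty)$. The function $\log(2p/q)$ is concave and vanishes at $0$, so $2p-q$ is nonnegative before some $y_0\ge0$ and nonpositive after it. Hence
$$
v-\frac1{2p(0)^2}=\int_0^\infty(y^2-y_0^2)\big(2p(y)-q(y)\big)\,dy\le0,
$$
and so $p\le1/\sqrt{2v}$ everywhere.

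Let $X_k=\exp(-r^2(u^\top\widetilde x_k)^2/8)$. The density of $u^\top\widetilde x_k$ is a translate of $p$, so
$$
\mathbb EX_k\le\frac1{\sqrt{2v}}\int_{\mathbb R}e^{-r^2y^2/8}\,dy=\frac{2\sqrt\pi}{r\sqrt v}\le\frac{\sqrt\pi}{5m}<\frac1{em}.
$$
Let $X$ be the value of $X_k$ at the selected index. For a blind rule, $\mathbb EX$ is an average of the $\mathbb EX_k$. For any rule, $X\le\sum_kX_k$. In both cases $\mathbb EX\le1/e$.

Finally, $\|w\|\ge r\rho(w)$ and $\rho(w)^2\le1$, so Jensen's inequality gives
$$
\mathbb E\,e^{-(w^\top z_i)^2/8}\le\mathbb E\big[X^{\rho(w)^2}\big]\le(\mathbb EX)^{\rho(w)^2}\le e^{-\rho(w)^2}.\qquad\square
$$

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which, for all $0\le i\le N$ and all $\theta\in\mathbb R^d$,*
$$
\rho(\theta-\theta^*)\le\frac{\gamma+\|\theta-\mu_i\|_{G_i}}{\sqrt{n_i+1}}.
$$

PROOF. We bound the integral $Z_i$ of (2) from above and below.

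*Upper bound.* Fix $\theta$, and put $w=\theta-\theta^*$ and $s=w^\top z_i$. Observation $i$ adds $s^2-2s\eta_i$ to the excess loss of $\theta$ over $\theta^*$. By sub-Gaussianity,
$$
\mathbb E\big[e^{-(s^2-2s\eta_i)/4}\mid\mathcal F_{i-1},z_i\big]\le e^{-s^2/8}.
$$
For an arm, the right side is at most $1$, and $n_i=n_{i-1}$. For a query, its mean given $\mathcal F_{i-1}$ is at most $e^{-\rho(w)^2}$ by Lemma 1, which offsets the increase of $n_i$. Thus $M_i(\theta)$ is a nonnegative supermartingale. By Tonelli's theorem so is $Z_i$, with $Z_0=e^{\lambda\|\theta^*\|^2/4}(4\pi/\lambda)^{d/2}$. By Lemma 4, the event
$$
\mathcal E=\Big\{Z_i\le\tfrac2\delta\,e^{\lambda/4}(4\pi/\lambda)^{d/2}\ \text{ for all }0\le i\le N\Big\} \tag{7}
$$
has probability at least $1-\delta/2$.

*Lower bound.* This step is deterministic. Take any $i$ and $\theta$, put $w=\theta-\theta^*$, and drop the index $i$. Write the variable of integration as $\theta+h$ and apply (1):
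$$
\begin{aligned}
Z&\ge\int\exp\Big(n\rho(w+h)^2-\tfrac14\|\theta-\mu+h\|_G^2\Big)\,dh\\
&=\frac{(4\pi)^{d/2}}{\sqrt{\det G}}\;e^{-\|\theta-\mu\|_G^2/4}\;
\mathbb E_h\exp\Big(n\rho(w+h)^2-\tfrac12h^\top G(\theta-\mu)\Big),
\end{aligned}
$$
where $h\sim\mathcal N(0,2G^{-1})$. The linear term has mean zero. With probability at least $1/2$ we have $w^\top h\ge0$, and then $\|w+h\|\ge\|w\|$. Hence $\mathbb E_h\,\rho(w+h)^2\ge\rho(w)^2/2$, and Jensen's inequality gives
$$
Z\ge\frac{(4\pi)^{d/2}}{\sqrt{\det G}}\exp\Big(\tfrac n2\rho(w)^2-\tfrac14\|\theta-\mu\|_G^2\Big). \tag{8}
$$

*Comparison.* On $\mathcal E$, (7) and (8) yield
$$
n\rho(w)^2\le\tfrac12\|\theta-\mu\|_G^2+\tfrac\lambda2+2\log\tfrac2\delta+\log\det(G/\lambda).
$$
By the AM–GM inequality, $\det(G/\lambda)\le(\operatorname{tr}G/(\lambda d))^d$. Arms have norm $1$ and queries have norm at most $1+\sqrt dR$, so $\operatorname{tr}G\le\lambda d+T+(1+\sqrt dR)^2b(T)$. Adding $\rho(w)^2\le1$, we obtain
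$$
(n+1)\rho(w)^2\le\gamma^2+\tfrac12\|\theta-\mu\|_G^2,
$$
which implies the claim. $\square$

**Lemma 3.** *On $\mathcal E$, if $t\le T$ and $a_t$ satisfies (4), then*
$$
\mathrm{reg}_t\le\frac{3r}{\sqrt{ct}}\big(3\gamma+\|\xi_t\|_{U_t}\big).
$$

PROOF. Put $w=\widehat\theta_t+\xi_t-\theta^*$. By (4), every $a\in\mathcal A_t$ satisfies
$$
(x_a-x_{a_t})^\top\theta^*\le(x_{a_t}-x_a)^\top w\le2\|w\|.
$$
Also $\mathrm{reg}_t\le2\le2r$. Hence $\mathrm{reg}_t\le2r\rho(w)$.

Both before and after the queries of round $t$, the query count $n$ satisfies $n+1\ge\max\{1,b(t-1)\}\ge ct/2$. By subadditivity and Lemma 2,
$$
\rho(w)\le\rho(\widehat\theta_t-\theta^*)+\rho(\theta_t^{\rm prior}+\xi_t-\theta^*)+\rho(\theta^*-\theta_t^{\rm prior})
\le\frac{3\gamma+\|\xi_t\|_{U_t}}{\sqrt{ct/2}}.
$$
Here Lemma 2 is applied after the queries for the first term, and before them for the other two. The claim follows from $2\sqrt2\le3$. $\square$

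## B Regret Analysis of Algorithm 1

PROOF OF THEOREM 1. Let $S=\sum_{t\le T}t^{-1/2}\le2\sqrt T$, and consider the weighted average $Y=S^{-1}\sum_{t\le T}t^{-1/2}\|g_t\|$. On $\mathcal E$, Lemma 3 and (5) give
$$
\mathrm{Reg}(T)\le6r\sqrt{T/c}\,(3\gamma+\beta_TY).
$$
Since $y\mapsto e^{y^2/4}$ is convex, $\mathbb Ee^{Y^2/4}\le\mathbb Ee^{\|g_1\|^2/4}=2^{d/2}$. By Markov's inequality, $Y^2\le2d+4\log(2/\delta)$ with probability at least $1-\delta/2$. Intersecting this event with $\mathcal E$ proves the theorem. $\square$

## C Regret Analysis of Algorithm 2

PROOF OF THEOREM 2. On $\mathcal E$, Lemma 3 and (6) give
$$
\mathrm{Reg}(T)\le\sum_{t=1}^T\frac{3r(3\gamma+\beta_T)}{\sqrt{ct}}\le6r\sqrt{T/c}\,(3\gamma+\beta_T).\qquad\square
$$

## D Technical Inequalities

**Lemma 4** (Ville's inequality [19]). *Let $(Z_i)_{i\ge0}$ be a nonnegative supermartingale with deterministic $Z_0\in(0,\infty)$. For every $\epsilon\in(0,1)$, the probability that $Z_i>Z_0/\epsilon$ for some $i$ is at most $\epsilon$.*

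**Lemma 5** (Log-concavity of marginals, Prékopa [20]). *If a random vector $\varepsilon\in\mathbb R^d$ has a log-concave density and $u$ is a unit vector, then $u^\top\varepsilon$ has a log-concave density.*
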